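# The Polynomial Exponent of Subsequential Transducer Identification over Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Schilling (2026) proves that fitting a subsequential transducer to data is NP-complete, for both a known structure and a bounded number of states, when the input alphabet is part of the instance. Over fixed alphabets these problems take polynomial time, which leaves the question of the exponent. This paper determines the exponent up to a constant factor for several classes, assuming the Exponential Time Hypothesis and at least two output characters. It is $\Theta(k)$ for homomorphisms on $k$ characters, even with one data pair. It is proportional to the number of transitions for strongly connected structures over at least three input characters. The same holds, over at least two input characters, for input strictly local structures and for transducers with $m\ge3$ states. We also show, without any assumption, that the lower bound cannot be raised to match exhaustive search. A consistent homomorphism can be found in time $F(k)N^{2k/3+O(1)}$ on instances of size $N$, for a computable function $F$. The same bound holds for matching patterns with $k$ variables, where the best exponent known to us was $k-O(1)$.

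**Keywords:** transducer identification, patterns with variables, Exponential Time Hypothesis

## 1. Introduction

The cost of fitting a transducer to data depends on which parts of the problem may grow. Gold (1978) shows that fitting a Mealy machine is NP-complete when the state bound is part of the instance. If the state bound and the alphabets are fixed, there are only finitely many machines, and the problem takes linear time. Subsequential transducers can emit strings of any length, so this argument does not apply to them. The SOSFIA algorithm of Jardine et al. (2014) does learn any fixed structured class in linear time, but its guarantee requires characteristic data.

Schilling (2026) studies arbitrary data. By simulating homomorphisms inside transducers, that paper proves NP-completeness for both structured and bounded classes. Its reductions use an input alphabet that grows with the instance. In a linguistic application, however, the alphabet and the structure are fixed and only the data grows. One can then try every length for every transition output, in polynomial time with an exponent close to the number of transitions. NP-completeness does not say whether such a large exponent is needed.

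The homomorphic case has been studied as the matching of patterns with variables (Ehrenfeucht and Rozenberg, 1979; Angluin, 1980). For a fixed number $k$ of variables, a pattern $\alpha$ can be matched against a text $w$ in time $O(|\alpha||w|^{k-1})$; see Ibarra et al. (1995) and the survey of Manea and Schmid (2019). The problem is W[1]-hard in $k$ (Stephan et al., 2012; Fernau et al., 2016). We know of no earlier lower bound on the exponent that is linear in $k$. In particular, a reduction from binary constraint satisfaction that spends one variable per constraint inherits the $k/\log k$ bound of Marx (2010). We also know of no earlier algorithm that lowers the coefficient of $k$ below 1.

This paper improves both bounds. Under the Exponential Time Hypothesis (ETH), and with at least two output characters, the exponent for homomorphisms on $k$ characters lies between

$$\varepsilon k/96\qquad\text{and}\qquad 2k/3+C,$$

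where $\varepsilon>0$ comes from ETH and $C$ is an absolute constant. The upper bound is unconditional. We then extend Schilling's simulations from one state to a constant fraction of all transitions, which transfers the lower bound to the structured and bounded classes named in the abstract. Under ETH, a learner for one of these classes that returns a consistent member whenever one exists needs an exponent proportional to the number of transitions.

Sections 2 and 3 fix the notation and the problems. Section 4 proves the lower bound for homomorphisms, and Section 5 gives the algorithm. Sections 6 and 7 treat structured and bounded classes. Section 8 lists what remains open.

## 2. Preliminaries

### 2.1. Strings and periods

The empty string is $\lambda$. The positions of a string $w$ are $0,\ldots,|w|$, and $w[I]$ is the substring on an interval $I=[i,j)$. A string has period $p\ge1$ if any two of its characters at distance $p$ are equal. By the theorem of Fine and Wilf (1965), a string of length at least $p+q$ with periods $p$ and $q$ also has period $\gcd(p,q)$.

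A nonempty string $r$ is *primitive* if it is not a power of a shorter string. Its $|r|$ rotations are then distinct. A string is *$r$-periodic* if it is a substring of a power of $r$. An *$r$-run* of $w$ is a maximal $r$-periodic interval of length at least $|r|$. A run aligns with $\cdots rrr\cdots$ in exactly one way. Its *ticks* are its positions, endpoints included, that fall between two copies of $r$ in this alignment. Every copy of $r$ inside a run begins and ends at ticks.

**Lemma 1** *Let $r$ be primitive and $p=|r|$.*

*(a) Two $r$-periodic intervals that share at least $p$ characters have an $r$-periodic union. Hence an $r$-periodic interval of length at least $p$ lies in a unique $r$-run.*

*(b) If $r'$ is primitive, $|r'|\le p$, and $r'$ is not a rotation of $r$, then $rr$ is not $r'$-periodic.*

**Proof** For (a), the shared characters determine the alignment of both intervals. For (b), suppose that $rr$ is $r'$-periodic. It then has period $\gcd(p,|r'|)$, so primitivity gives $|r'|=p$. Thus $r$ is a rotation of $r'$, a contradiction. ■

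### 2.2. Structures and transducers

A *structure* $A=\langle Q,\delta,q_0\rangle$ over $\Sigma$ is a deterministic automaton with a total transition function in which every state is reachable. A *subsequential transducer on $A$* assigns a string over $\Gamma$ to each transition, a final string to each state, and one initial string. Its output on $x$ concatenates the initial string, the strings on the transitions traversed by $x$, and the final string of the state reached. A partial transducer can be completed without changing its outputs, so we consider only total ones.

A *homomorphism* $h:\Sigma^*\to\Gamma^*$ satisfies $h(uv)=h(u)h(v)$. It may map characters to $\lambda$.

### 2.3. Computational complexity

Algorithms are deterministic and run on a random-access machine. ETH states that 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$ for some $c>0$. By the sparsification lemma of Impagliazzo et al. (2001), ETH gives a constant $\varepsilon\in(0,1]$ such that 3-SAT with $M$ clauses cannot be solved in time $O(2^{\varepsilon M})$. We fix this $\varepsilon$.

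We write $F$ for a computable function that may change from one statement to the next. Lenstra (1983) shows that an integer solution to a system of linear inequalities in $d$ unknowns can be found, or ruled out, in time $F(d)$ times a polynomial of absolute degree.

To *guess* a value means to try all its possibilities, abandoning any branch in which a later step fails. The following lemma makes many guesses at the price of a few.

**Lemma 2** *Suppose that we are given rational affine forms in $d$ unknowns, and for each form a list of at most $c$ numbers that contains its true value. Then all the values can be guessed together with at most $c^d$ possibilities.*

**Proof** Choose a maximal subfamily whose linear parts are independent, and guess its at most $d$ values. Gaussian elimination gives the others. ■

## 3. Identification Problems over Fixed Alphabets

Fix an output alphabet $\Gamma\supseteq\{0,1\}$. Definition 3 gives the three problems of Schilling (2026), with the input alphabet now fixed as well.

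**Definition 3** *An instance is a list of pairs $(x_i,y_i)\in\Sigma^*\times\Gamma^*$ of total size $N$. Each problem asks whether some transduction of the stated kind maps every $x_i$ to $y_i$.*

- *For $\mathrm{HTIP}_k$, it is a homomorphism, and $|\Sigma|=k$.*
- *For $\mathrm{SSTIP}_A$, it is given by a subsequential transducer on the structure $A$.*
- *For $\mathrm{BSTIP}_{\Sigma,m}$, it is given by a subsequential transducer with at most $m$ states.*

**Definition 4** *The* exponent *$\mathrm{ex}(\Pi)$ of a problem $\Pi$ is the infimum of all $a\ge1$ such that $\Pi$ is decidable in time $O(N^a)$.*

The hidden constant may depend on $k$, $A$, $\Sigma$ or $m$. If $\Pi$ reduces to $\Pi'$ in linear time, then $\mathrm{ex}(\Pi)\le\mathrm{ex}(\Pi')$. A learner that finds a consistent member of the class whenever one exists also decides the problem, since we can run it with a clock and test its hypothesis. Lower bounds on the exponent therefore apply to such learners.

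Our algorithm solves a slightly more general problem.

**Definition 5** *A* pattern *is $\alpha=c_0X_1c_1\cdots X_nc_n$, where the $c_i$ are constant strings and the $X_i$ are variables, not necessarily distinct. A* solution *for $\alpha$ and a text $w$ assigns a string $h(X)$ to each variable so that substitution turns $\alpha$ into $w$.*

An instance of $\mathrm{HTIP}_k$ becomes a pattern with at most $k$ variables and a text by joining the inputs, and likewise the outputs, with a new constant separator. Both sides contain equally many separators, so no image can contain one.

## 4. A Lower Bound for Homomorphic Transductions

This section reduces 3-SAT to $\mathrm{HTIP}_k$. The clauses are split into $g\approx k/4$ groups, and an assignment to one group is stored as the length of one output string. Splitting into groups is standard in lower bounds of this kind (Pătraşcu and Williams, 2010), and storing assignments as residues goes back to Stockmeyer and Meyer (1973).

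The difficulty is that every two groups must agree, and a character for each comparison would cost about $g^2$ characters. We give each comparison its own prime. All comparisons involving one group then combine into a single congruence, which costs one character.

**Theorem 6** *Assume ETH. Then $\mathrm{ex}(\mathrm{HTIP}_k)\ge\varepsilon k/96$ for every $k$. This holds even for instances with one data pair and binary output.*

Algorithm 1 uses the $4g+1$ input characters $\#$ and $\alpha_i,\beta_i,\zeta_i,\eta_i$ for $1\le i\le g$. Each unordered pair $\{i,j\}$ of distinct groups has its own fixed prime $\pi_{ij}$. The sets $S_{ij}$ and numbers $q_{ij}$ are also indexed by unordered pairs.

**Algorithm 1:** Reducing 3-SAT with $M$ clauses to $\mathrm{HTIP}_{4g+1}$

1. Split the clauses into $g$ groups of at most $t=\lceil M/g\rceil$ clauses.
2. For each Boolean variable, list in order the groups that contain it. Put the variable in $S_{ij}$ whenever $i$ and $j$ are consecutive in this list.
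3. Let $q_{ij}$ be the least power of $\pi_{ij}$ that is at least $2^{|S_{ij}|}$. Put $Q_i=\prod_{j\ne i}q_{ij}$ and $Q=\max_iQ_i$.
4. The *code* of an assignment to group $i$ is the number $z\in\{1,\ldots,Q_i\}$ whose residue modulo each $q_{ij}$ is the restriction of the assignment to $S_{ij}$, read in binary. Let $T_i$ be the set of codes of assignments that satisfy group $i$.
5. Choose $a_{i1},\ldots,a_{ig}\in\{1,\ldots,Q_i\}$ so that, coefficient by coefficient,
$$\sum_{j}a_{ij}z_j\equiv\sum_{j\ne i}\frac{Q_i}{q_{ij}}(z_i-z_j)\pmod{Q_i}.\tag{1}$$
6. Let $(u_1,v_1),\ldots,(u_{2g},v_{2g})$ be the following pairs, for $1\le i\le g$:
$$\Big(\alpha_i\,\#\,\zeta_i\,\#\,\beta_i,\quad 01\cdot\prod_{z\in T_i}(0^z1)\cdot0\Big),\tag{2}$$
$$\Big(\zeta_1^{a_{i1}}\cdots\zeta_g^{a_{ig}}\,\eta_i^{Q_i},\quad 0^{Q_i(gQ+1)}\Big).\tag{3}$$
7. Put $s=1+\sum_j|v_j|$, $x=\prod_j(u_j\#^s)$ and $y=\prod_j(v_j1^s)$. Return the pair $(xx\#,\ yy1)$.

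**Proof** Exponents are at least 1, so we may assume $k\ge5$. Let $g=\lfloor(k-1)/4\rfloor\ge k/8$.

Assignments to the groups fit together exactly when they agree on every $S_{ij}$. The formula is therefore satisfiable exactly when there are $z_i\in T_i$ with $z_i\equiv z_j\pmod{q_{ij}}$ for all $i\ne j$. Modulo $q_{ij}$, only the $j$th term on the right of Equation 1 survives, and its coefficient is invertible. Thus the formula is satisfiable exactly when there are numbers $z_i$ with

$$z_i\in T_i\quad\text{and}\quad Q_i\ \Big|\ \sum_ja_{ij}z_j\qquad\text{for all }i.\tag{4}$$

Suppose that Condition 4 holds. Put $h(\#)=1$ and $h(\zeta_i)=0^{z_i}$. The output of Pair 2 contains $10^{z_i}1$, and we let $h(\alpha_i)$ and $h(\beta_i)$ be the strings before and after it. Since $\sum_ja_{ij}z_j$ is a multiple of $Q_i$ and is at most $gQ_iQ$, a suitable $h(\eta_i)\in0^+$ satisfies Pair 3. Hence $h(xx\#)=yy1$.

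Conversely, suppose that $h(xx\#)=yy1$. The character $\#$ occurs at least $4gs+1$ times, which is more than half of $|yy1|=4gs+2s-1$. So $|h(\#)|\le1$. The number of 1s is even in $h(xx)$ and odd in $yy1$, so $h(\#)=1$ and $h(x)=y$.

Every $v_j$ begins and ends with 0 and avoids $11$. Hence $y$ has exactly $2g$ occurrences of $1^s$. These must be the images of the $2g$ displayed copies of $\#^s$, so $h(u_j)=v_j$ for all $j$. Pair 3 now gives $h(\zeta_i)=0^{z_i}$ for numbers $z_i$ with the required divisibility, and Pair 2 gives $z_i\in T_i$. This is Condition 4.

It remains to bound the size. Group $i$ has at most $3t$ variables, and each lies in at most two of the sets $S_{ij}$ with $j\ne i$. So $Q=O(2^{6t})$ for fixed $g$. The instance has size $O(Q^2)=O(2^{12M/g})$ and is built in time $2^{12M/g}M^{O(1)}$. An $O(N^a)$ algorithm with $a\ge1$ therefore solves 3-SAT in time $2^{12aM/g}M^{O(1)}$. This forces $a\ge\varepsilon g/12\ge\varepsilon k/96$. ■

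## 5. Identifying Homomorphic Transductions Faster than Exhaustive Search

This section shows that the coefficient of $k$ in Theorem 6 cannot be raised above $2/3$. Let $h$ be a solution for $\alpha=c_0X_1c_1\cdots X_nc_n$ and $w$. Write $[L_i,R_i)$ for the interval of $w$ occupied by the occurrence $X_i$. The *shift* of this occurrence is $s_i=L_i-L_j$, where $j$ is the first occurrence of the same variable. All of $L_i$, $R_i$ and $s_i$ are known affine forms in the lengths $|h(X)|$.

The algorithm guesses the images shorter than about $N^{1/3}$ exactly, and guesses the other lengths only approximately. Either kind of guess has about $N^{2/3}$ possibilities. From the approximations it recovers the shifts of some solution. Lemma 7 shows that the shifts are enough. Its proof is an instance of the method of Jeavons and Cooper (1995) for constraints closed under minima.

**Lemma 7** *Given $\alpha$, $w$ and proposed shifts $s_1,\ldots,s_n$, one can find a solution with these shifts, or determine that none exists, in polynomial time of absolute degree.*

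**Proof** For each variable $X$, introduce unknowns $a_X,b_X\in\{0,\ldots,|w|\}$ for the endpoints of its first occurrence. Then $L_i=a_{X_i}+s_i$ and $R_i=b_{X_i}+s_i$. The solutions are described by these constraints:

- $c_0$ is a prefix of $w$, $L_1=|c_0|$, and $R_n+|c_n|=|w|$;
- $c_i$ occurs at position $R_i$, for $1\le i\le n$;
- $R_i+|c_i|=L_{i+1}$, for $1\le i<n$;
- $a_X\le b_X$, and the intervals $[a_X+s_i,b_X+s_i)$ with $X_i=X$ lie in $w$ and spell the same string.

Each constraint involves at most two unknowns and is closed under coordinatewise minima. For the last kind, let $(a,b)$ and $(a',b')$ satisfy it with $a\le a'$. Then $a\le\min(b,b')$, and $[a,\min(b,b'))$ is an initial part of $[a,b)$.

Repeatedly delete any value that violates a constraint on one unknown, or has no remaining partner in a constraint on two. No value used by a solution is deleted. If no unknown runs out of values, give each its least remaining value. Two such least values $u_0,v_0$ have partners $(u_0,v)$ and $(u,v_0)$ in any constraint joining them. The minimum $(u_0,v_0)$ therefore satisfies that constraint. ■

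An image with a small period can occur at many nearby positions, so approximate positions do not determine its shifts. In this case we change the solution, by redistributing copies of the period according to a linear system that we can compute. Such redistribution is familiar from bounds on the exponent of periodicity of word equations (Kościelski and Pacholski, 1996). The task here is to find the system without knowing $h$.

**Lemma 8** *Let $h$ be a solution for a pattern $\alpha$ with at most $k$ variables and a text $w$. Let $r$ be primitive and $p=|r|$. Let $V$ be the set of variables with $r$-periodic images, and suppose that these images have length at least $3p$. Suppose that we are given:*

- *$\alpha$, $w$, $r$ and $V$;*
- *the $r$-run containing each occurrence of a variable in $V$;*
- *the shifts of the variables outside $V$ whose images contain $rr$.*

*Then in time $F(k)N^{O(1)}$ we can list $F(k)$ vectors, one of which gives the shifts of the variables in $V$ under a solution $h'$ with the following properties.*

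*(a) If $h(X)$ does not contain $rr$, then $X$ keeps its image and its positions.*

*(b) If $h(X)$ contains $rr$, then so does $h'(X)$.*

*(c) Every variable outside $V$ keeps its shifts.*

**Proof** Each variable has a left and a right *end*. The left end of $X$ is *soft* if $h(X)$ begins with $urr$ for a proper, possibly empty, suffix $u$ of $r$. The right end is soft if $h(X)$ ends with $rrv$ for a proper prefix $v$ of $r$. We call $urr$ or $rrv$ the *tip* of that end. At each occurrence, the tip lies in a unique $r$-run. Both ends of a variable in $V$ are soft.

*Gap $i$* is the place of the constant $c_i$. For $1\le i<n$, it is *smooth* if both ends facing it are soft and their tips there lie in the same run. Gaps $0$ and $n$ are not smooth. Let $E$ be the least set of ends that contains both ends of every variable in $V$ and that, with one end facing a smooth gap, contains the other.

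*Blocks.* For $X\in V$, write $h(X)=ur^tv$ with $t\ge2$, and call $r^t$ its *block*. For a left end in $E$ of a variable $X\notin V$, take the longest prefix of $h(X)$ of the form $ur^{t+1}$. Here $t\ge1$, and the block consists of the first $t$ copies of $r$. Right ends are treated symmetrically.

For $X\notin V$, the longest $r$-periodic prefix and suffix of $h(X)$ share fewer than $p$ characters, by Lemma 1(a). So the blocks of $X$ are disjoint, and the spare copy of $r$ beside each block lies outside both blocks.

A block boundary is *inner* if it faces a spare copy, and *outer* if it faces a gap. Every boundary is a tick. The text between two blocks facing the same smooth gap is therefore a power of $r$. Joining blocks across smooth gaps produces disjoint intervals of $w$, which we call *chains*. Each chain spells a power of $r$.

*Step 1: the runs.* We find the run of every tip of an end in $E$, at every occurrence. For variables in $V$ these runs are given. Guess $E$ and an order in which its other ends are added. For each such end, also guess an earlier end with which it shares a smooth gap. This has $F(k)$ possibilities.

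By symmetry, suppose that the left end of $Y\notin V$ is added because of the right end of $X$. Let $b<|h(Y)|$ be the length of the longest $r$-periodic prefix of $h(Y)$. For each $i$ with $(X_i,X_{i+1})=(X,Y)$, let $Z_i$ be the known right endpoint of the run containing the right tip of $X_i$. Then $Z_i\le L_{i+1}+b$, since otherwise $h(Y)$ would have a longer $r$-periodic prefix. Equality holds when gap $i$ is smooth. Hence

$$\max_i\,(Z_i-s_{i+1})=L_j+b,\tag{5}$$

where $j$ is the first occurrence of $Y$. The shifts of $Y$ are given, because $h(Y)$ contains $rr$. So we obtain $L_l+b$ for every occurrence $l$ of $Y$. This position is the right endpoint of the required run, and it identifies that run.

After this step we know which gaps facing an end in $E$ are smooth. They are those with both ends in $E$ and the same run on both sides.

*Step 2: the boundaries.* An inner boundary is the second tick, or the last tick but one, of a known run. It is therefore known. At a smooth gap $i$, the distance between the two outer boundaries is a multiple of $p$ in $[|c_i|,|c_i|+2p)$. This leaves two candidates.

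Now consider an outer boundary facing a gap that is not smooth. By symmetry, let it be at the right end of $X_i$. Let $Z$ be the right endpoint of its run, and let $d=Z-R_i\ge0$.

We claim that $d<|c_i|+3p$. This is clear if $i=n$. Otherwise, suppose that the run covers $[L_{i+1},L_{i+1}+3p)$. An image of $X_{i+1}$ shorter than $3p$ would be $r$-periodic, which the hypothesis on $V$ excludes. So this image begins with $3p$ characters of the run. That makes gap $i$ smooth, a contradiction.

If $p\le d<|c_i|$, then Lemma 1(a) shows that $d$ is the length of the longest $r$-periodic prefix of $c_i$. Thus $d$ equals one known number, or lies in $[0,p)$, or lies in $[|c_i|,|c_i|+3p)$. The boundary is the last tick at or before $R_i$, so it has at most $1+2+4=7$ candidates.

These distances and outer boundaries are known affine forms in at most $3k$ unknowns, namely the lengths of the images and of the strings $u$ and $v$. By Lemma 2, we guess them all with at most $7^{3k}$ possibilities.

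*Step 3: the exponents.* We now know the endpoints of every chain, its sequence of blocks, and the distances between those blocks. The length of each chain gives one linear equation in the at most $2k$ block exponents. Add the bounds $t\ge2$ for variables in $V$, and $t\ge1$ for the other blocks. The exponents of $h$ satisfy this system, so Lenstra's algorithm finds an integer solution.

Let $h'$ be $h$ with these exponents substituted. Each chain spells the same power of $r$ as before, and the text outside the chains does not move. Hence $h'$ is a solution. A variable without a block keeps its image and positions, which gives (a). The lower bounds and the spare copies give (b). For $X\notin V$, the spare copies stay in place at every occurrence, which gives (c).

Finally, the chain endpoints, the distances and the new exponents give the position of every block under $h'$. For $X\in V$, every occurrence begins the same distance $|u|$ before its block. The shifts of $X$ can therefore be computed. ■

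**Theorem 9** *There are a computable function $F$ and an absolute constant $C$ with the following property. Given a pattern with $k$ variables and a text, of total size $N$, one can find a solution or determine that none exists in time $F(k)N^{2k/3+C}$.*

In Algorithm 2, $B=\lceil N^{1/3}\rceil$ and $n_X$ is the number of occurrences of $X$. The guesses refer to an unknown solution $h$. A variable is *short* if $|h(X)|<4B$, and *long* otherwise. A long variable is *periodic* if its image has a period at most $B$, and *aperiodic* otherwise. The *root* of a periodic variable is the primitive string $r$, least among its rotations, such that $h(X)$ is $r$-periodic with least period $|r|$.

**Algorithm 2:** Matching a pattern with $k$ variables

1. Guess which variables are short, periodic and aperiodic.
2. Guess $|h(X)|$ for each short $X$, and $\lfloor kn_X|h(X)|/B\rfloor$ for each long $X$.
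3. Guess where each short variable first occurs. Read its image from $w$ and substitute it into the pattern as a constant.
4. Guess the shifts of the aperiodic variables.
5. Find the roots of the periodic variables. Apply Lemma 8 to each distinct root, in order of nonincreasing length, guessing one vector from each list.
6. Apply Lemma 7 to the collected shifts, and return any solution found. If no variable is left, compare the pattern with $w$ directly.

**Proof** Step 6 returns only true solutions. We assume that a solution $h$ exists, describe a successful branch, and count the branches.

*Steps 1–3.* Since $n_X|h(X)|\le N$, the guess for a long variable has at most $kN/B+1$ possibilities. It determines $|h(X)|$ with error less than $B/(kn_X)$. Summing over occurrences confines each $L_i$ and each $R_i$ to a known set of $B$ consecutive integers. A short variable then has $4B$ possible lengths and $B$ possible first positions. These steps create at most $F(k)N^{2k/3}$ branches.

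For each occurrence of a long variable, we now know an interval of length at least $2B$ that lies inside it. Call this interval its *core*.

*Step 4.* Let $X$ be aperiodic, and let $I$ be the core of its first occurrence. We find an interval $J\supseteq I$ inside this occurrence such that $w[J]$ has no period at most $B$. If $I$ has this property, take $J=I$.

Otherwise let $q\le B$ be the least period of $w[I]$, and extend $I$ to a maximal interval with period $q$. The occurrence of $X$ passes beyond this interval on some side, which we guess. Let $J$ extend $I$ on that side through the first character that breaks the period. Suppose that $w[J]$ had a period $q'\le B$. Applying Fine and Wilf to $w[I]$ gives $q\mid q'$. The breaking character would then equal the character at distance $q'$ within $J$, and hence the one at distance $q$. This is a contradiction.

Each shift $s_i$ of $X$ lies among $2B-1$ known consecutive integers and satisfies $w[J+s_i]=w[J]$. Two occurrences of $w[J]$ are more than $B$ apart, so $s_i$ has at most two candidates. By Lemma 2, we guess the shifts of all aperiodic variables with at most $2^k$ further possibilities.

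*Step 5.* By Fine and Wilf, the core of a periodic variable has the same least period as its image. The cores therefore give its root $r$, and the $r$-run containing each of its occurrences.

We check the hypotheses of Lemma 8 when a root $r$ is reached. Each application replaces the current solution by $h'$.

By Lemma 1(b), a variable whose root is $r$ or comes later contains no square of an earlier root. By Lemma 8(a), it still has its original image and positions. So the variables with root $r$ have length at least $4B\ge3|r|$, and their runs are known.

A variable with a later root does not contain $rr$. Its shifts are not needed, and it is not $r$-periodic because its length is at least $3|r|$.

Every other variable has known shifts, which Lemma 8(c) has preserved. By Lemma 8(a) and (b), it either has its original aperiodic image or contains the square of an earlier root. In neither case is it $r$-periodic. Thus $V$ consists exactly of the variables with root $r$, and Lemma 8 applies.

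After at most $k$ roots, some branch holds all the shifts of one solution, and Step 6 succeeds. Steps 4–6 multiply the number of branches by $F(k)$, and each branch takes time $F(k)N^{O(1)}$. ■

**Corollary 10** *For every $k$, $\mathrm{ex}(\mathrm{HTIP}_k)\le2k/3+C$. Under ETH, $\mathrm{ex}(\mathrm{HTIP}_k)=\Theta(k)$.*

**Proof** Apply Theorem 9 to the pattern built after Definition 5. The lower bound is Theorem 6. ■

Both bounds also hold if images must be nonempty. The witness in Theorem 6 has nonempty images, Lemma 8 keeps images nonempty, and Lemma 7 works equally with $a_X<b_X$.

## 6. Identifying Structured Classes of Subsequential Transductions

This section transfers the bounds to a known structure. Schilling (2026) simulates a homomorphism on the transitions leaving one *trackable vertex*, and uses one extra data pair to silence the transitions that lead back to it. Over a fixed alphabet, that construction simulates only $|\Sigma|$ characters. We use the same silencing on a whole strongly connected subgraph.

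**Definition 11** *A set $K$ of transitions of $A$ is* trackable *if some strongly connected subgraph $H$ of $A$ contains the source and target of every transition in $K$, but none of these transitions.*

**Theorem 12** *If $A$ has a trackable set of $k\ge1$ transitions, then $\mathrm{HTIP}_k$ reduces to $\mathrm{SSTIP}_A$ in linear time.*

**Proof** Identify the $k$ characters with $K$. Let $u$ label a shortest path from $q_0$ to $H$, ending at a state $v$. This path uses no transition of $K$. Let $z$ label a closed walk from $v$ that stays in $H$ and uses all transitions of $H$. For $e\in K$, let $\varphi(e)$ label a closed walk from $v$ that uses $e$ once and otherwise stays in $H$. Extend $\varphi$ to a homomorphism, and map an instance to

$$\{(u\,\varphi(x_i),\,y_i)\}_i\ \cup\ \{(uz,\lambda)\}.\tag{6}$$

Given a consistent homomorphism $h$, put the output $h(e)$ on each $e\in K$ and $\lambda$ everywhere else. This transducer fits the new data.

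Conversely, take a transducer that fits the new data. The last pair forces the initial output, the final output at $v$, and all outputs along $u$ and in $H$ to be empty. The outputs on $K$ then define a homomorphism that fits the original data. ■

The *$j$-input strictly local* structure (Chandlee et al., 2014) has the strings of length less than $j$ as its states. It remembers the last $j-1$ characters read.

**Corollary 13** *Every structure $A$ satisfies $\mathrm{ex}(\mathrm{SSTIP}_A)\le\frac23|Q|(|\Sigma|+1)+C+1$. Under ETH, the following hold with absolute constants.*

*(a) If $A$ is strongly connected and $|\Sigma|\ge3$, then $\mathrm{ex}(\mathrm{SSTIP}_A)=\Theta(|Q||\Sigma|)$.*

*(b) If $A$ is the $j$-input strictly local structure and $|\Sigma|\ge2$, then $\mathrm{ex}(\mathrm{SSTIP}_A)=\Theta(|\Sigma|^j)$.*

**Proof** As in Schilling (2026, Theorem 11), replace each input by an initial marker, its sequence of transitions, and its last state. This gives an equivalent homomorphic instance on $|Q|(|\Sigma|+1)+1$ characters. Corollary 10 yields the upper bounds, since the structure in (b) has at most $2|\Sigma|^{j-1}$ states.

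For (a), let $H$ be the union of a spanning tree directed away from $q_0$ and one directed toward $q_0$. At least $|Q|(|\Sigma|-2)\ge|Q||\Sigma|/3$ transitions remain, and they are trackable.

For (b), a de Bruijn sequence gives a cycle $H$ that visits each state of length $j-1$ exactly once. The other $|\Sigma|^j-|\Sigma|^{j-1}\ge|\Sigma|^j/2$ transitions among these states are trackable. In both cases, Theorems 6 and 12 give the lower bound. ■

## 7. Identifying Bounded Classes of Subsequential Transductions

When only the number of states is known, the data must also enforce a structure. We borrow from Schilling (2026) the data that forces one character $\square$ to cycle through all $m$ states. That paper then makes every state but one unusable, whereas we need to use many states.

The transitions that carry the homomorphism have unknown outputs, so we cannot test their targets directly. Instead, we follow each use by a fixed *checking string*. This string either ends in the initial state or produces an output too long for the data.

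**Theorem 14** *Let $m\ge3$ and $|\Sigma|\ge2$, and put $k=m(|\Sigma|-2)+\lfloor(m-3)/2\rfloor$. If $k\ge1$, then $\mathrm{HTIP}_k$ reduces to $\mathrm{BSTIP}_{\Sigma,m}$ in linear time.*

**Proof** Fix distinct characters $\square,\sigma\in\Sigma$, and write $\tau_j=\square^j\sigma\square^{m-j}$. Let $P$ consist of $m-1$ and the even numbers in $\{2,\ldots,m-1\}$. For every $d\in\{1,\ldots,m-1\}$, one of $d$ and $d+1$ lies in $P$.

Let $K$ be the set of pairs $(j,a)$ with $0\le j<m$ and $a\in\Sigma\setminus\{\square\}$, except for the pairs $(j,\sigma)$ with $j\in\{0,1\}\cup P$. Then $|K|=k$, and we identify the $k$ characters with $K$.

Call a transition function on $\mathbb Z/m\mathbb Z$ *admissible* if $\square$ adds 1 and $\sigma$ fixes every state in $\{0,1\}\cup P$. Call the $\sigma$-transitions at states of $P$ *costly*. We construct $\kappa\in\{\tau_0,\tau_1\}^*$ with the following property. For every admissible function and every starting state, reading $\kappa$ either ends in state 0 or uses a costly transition.

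Start with $\kappa=\lambda$, and go through the finitely many choices of function and starting state. If the current $\kappa$ ends in a state $d\ne0$, append $\tau_z$, where $z\in\{0,1\}$ and $d+z\in P$. This uses a costly transition. Earlier choices remain settled, because $\tau_0$ and $\tau_1$ lead from 0 to 0. The string $\kappa$ depends only on $m$ and $\Sigma$.

Put $\varphi(j,a)=\square^ja\square^{m-j}\kappa$, and extend $\varphi$ to a homomorphism. Let $U=0^{1+\max_i|y_i|}$ and $W=U0$. The new instance consists of

$$\begin{aligned}&(\square^j,W)\ \text{ for }1\le j<m,&&(\square^m,\lambda),\\&(\tau_j,U)\ \text{ for }j\in P,&&(\tau_0,\lambda),\ (\tau_1,\lambda),\\&(\varphi(x_i),y_i)\ \text{ for all }i.\end{aligned}\tag{7}$$

Suppose that a homomorphism $h$ fits the original data. Let $\square$ add 1 with empty output, and let all other transitions be loops. Give output $h(j,a)$ to each $(j,a)\in K$, output $U$ to each costly transition, and output $\lambda$ to the remaining two loops. Start in state 0 with empty initial output. Use final output $\lambda$ at state 0 and $W$ elsewhere. This transducer fits Instance 7.

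Conversely, let a transducer with at most $m$ states fit Instance 7, and let $q_j$ be the state reached by $\square^j$. The pair $(\square^m,\lambda)$ makes the initial output, the outputs along $\square^m$, and the final output at $q_m$ empty. So $q_1,\ldots,q_{m-1}$ have final output $W$.

If $q_i=q_j$ with $0\le i<j\le m$ and $j-i<m$, then $q_m=q_{m-(j-i)}$, which contradicts these final outputs. Hence $q_0,\ldots,q_{m-1}$ are all the states, and $q_m=q_0$. Identify $q_j$ with $j$.

Any data pair whose output is shorter than $W$ must end in state 0. The pairs with inputs $\tau_j$ therefore make the transition function admissible and give every costly transition the output $U$. Since $|y_i|<|U|$, no input $\varphi(x_i)$ uses a costly transition. By the choice of $\kappa$, each piece $\varphi(e)$ of such an input begins and ends in state 0. Let $h(e)$ be the concatenation of the transition outputs on reading $\varphi(e)$ from state 0. Then $h(x_i)=y_i$ for all $i$. ■

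**Corollary 15** *For all $m$ and $\Sigma$, $\mathrm{ex}(\mathrm{BSTIP}_{\Sigma,m})\le\frac23m(|\Sigma|+1)+C+1$. Under ETH, $\mathrm{ex}(\mathrm{BSTIP}_{\Sigma,m})=\Theta(m|\Sigma|)$ for $m\ge3$ and $|\Sigma|\ge2$.*

**Proof** For the upper bound, apply Corollary 13 to each of the finitely many structures with at most $m$ states. In Theorem 14 we have $k\ge m|\Sigma|/4-2$. The lower bound follows from Theorem 6 and the fact that exponents are at least 1. ■

## 8. Conclusion

Fixing the alphabets makes Schilling's identification problems polynomial. Under ETH and with at least two output characters, the exponent still grows in proportion to the number of transitions for the classes in Corollaries 10, 13 and 15. Exhaustive search is thus optimal up to a constant factor in the exponent, although Theorem 9 shows that a third of that exponent can be saved asymptotically. The second output character is necessary. With unary output, the data is a linear system in the output lengths, and Lenstra's algorithm gives an absolute exponent.

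The true coefficient of $k$ remains open between $\varepsilon/96$ and $2/3$. We have not optimized $F$ or $C$, so Theorem 9 improves on earlier algorithms only for sufficiently large $k$. It also remains to decide whether Corollary 13(a) holds over two input characters, where our spanning-tree argument may leave only a constant number of trackable transitions.

## References

Dana Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21(1):46–62, 1980.

Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. Learning strictly local subsequential functions. *Transactions of the Association for Computational Linguistics*, 2:491–504, 2014.

Andrzej Ehrenfeucht and Grzegorz Rozenberg. Finding a homomorphism between two words is NP-complete. *Information Processing Letters*, 9(2):86–88, 1979.

Henning Fernau, Markus L. Schmid, and Yngve Villanger. On the parameterised complexity of string morphism problems. *Theory of Computing Systems*, 59(1):24–51, 2016.

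Nathan J. Fine and Herbert S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16(1):109–114, 1965.

E. Mark Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3):302–320, 1978.

Oscar H. Ibarra, Ting-Chuen Pong, and Stephen M. Sohn. A note on parsing pattern languages. *Pattern Recognition Letters*, 16(2):179–182, 1995.

Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

Adam Jardine, Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. Very efficient learning of structured classes of subsequential functions from positive data. In *Proceedings of ICGI*, pages 94–108, 2014.

Peter G. Jeavons and Martin C. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2):327–339, 1995.

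Antoni Kościelski and Leszek Pacholski. Complexity of Makanin's algorithm. *Journal of the ACM*, 43(4):670–684, 1996.

Hendrik W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

Florin Manea and Markus L. Schmid. Matching patterns with variables. arXiv:1906.06965, 2019.

Dániel Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

Mihai Pătraşcu and Ryan Williams. On the possibility of faster SAT algorithms. In *Proceedings of SODA*, pages 1065–1075, 2010.

William Schilling. Simulation reductions for the complexity of subsequential transducer identification from non-characteristic data. 2026.

Frank Stephan, Ryo Yoshinaka, and Thomas Zeugmann. On the parameterised complexity of learning patterns. In *Computer and Information Sciences II*, pages 277–281. Springer, 2012.

Larry J. Stockmeyer and Albert R. Meyer. Word problems requiring exponential time. In *Proceedings of STOC*, pages 1–9, 1973.
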